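# Exact and Near-Optimal Layouts for a K-Class-based Dedicated Storage System

Claude

*Autonomous unpublished manuscript*

We study PTN[K], the problem of dividing n products among K storage zones so as to minimize the expected single command travel time, under the constant-space assumption. For K = 2, Yang (2003) gave an O(n²) heuristic with an instance-dependent performance bound and conjectured NP-hardness. We replace that bound by 1+ε, for every ε > 0, every K and arbitrary nonnegative travel times. Given access to the cumulative travel times, our algorithm is polynomial in n, K and 1/ε. For fixed ε it takes O(n log n) operations if K = 2 and O(Kn log² n) in general. We also solve PTN[K] exactly in O(nR + KR log² R) operations, where R is the number of storage locations. Hence PTN[K] is polynomially solvable when the R travel times are listed, even if K is part of the input. When space requirements are written in binary and travel times are given as a step function, it is NP-hard for every fixed K ≥ 2. Finally, we show that the earlier heuristic has no constant performance ratio, although it always obtains at least half of the optimal saving over randomized storage.

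**Keywords:** class-based dedicated storage layout, unit load system, approximation scheme, computational complexity

## 1. Introduction

Under a K-class-based storage policy, the locations of a unit load warehouse are divided into K zones. Each zone receives one class of products, and loads are placed at random within their zone. We adopt the constant-space assumption of Yang (2003): the size of a zone equals the total space requirement of its products. The customary way to form classes is to rank the products by their product activity index (PAI), the retrieval rate per location occupied, and to cut the ranking into K pieces. We call such a partition *PAI-based*.

Hausman et al. (1976) and Rosenblatt and Eynan (1989) studied class boundaries in continuous models. Van den Berg (1996), Muppani and Adil (2006) and Yu et al. (2015) studied models in which the products of a class share space, which we do not consider. For the discrete K-class problem, Yang (1992) gave a local search heuristic. Yang (2003) solved three special cases of PTN[2], showed that PAI-based partitions need not be optimal, and proposed the O(n²) heuristic ALGPTN[2]. Its performance bound rests on the fact that its output is no worse than randomized storage. That paper left two questions open: NP-hardness, and a tighter or worst-case bound. Yang and Kim (2004) and Yang (2006) later gave exact algorithms for three classes with linear travel times, where a PAI-based partition is optimal. For general travel times we know of no earlier constant-factor guarantee.

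In this paper, we give a fully polynomial approximation scheme and an exact algorithm for PTN[K], both with K part of the input. For K = 2 the exact algorithm is little more than the knapsack recursion of Bellman (1957), but the direct extension of that recursion to K classes has about $R^{K-1}$ states. Our main observation removes this exponent. The K−1 sets of products stored in front of the zone boundaries can be chosen *without requiring them to be nested*, because nesting can be restored afterwards at no cost.

Several ingredients come from earlier work.

- The rule that restores nesting extends the two-class exchange rule in Property 6 of Yang (2003).
- Shortest paths were used for consecutive partitions by Chakravarty et al. (1982, 1985). Our optimal partitions need not be consecutive.
- We adapt the candidate-list method of Hirschberg and Larmore (1987) and the path exchange argument of Aggarwal et al. (1994). Both assume a quadrangle inequality that holds here only for certain edges.
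- Our rounding uses the heavy/light technique of Ibarra and Kim (1975).

In section 2, we define PTN[K] and express its objective through a curve. In section 3, we solve it exactly. In section 4, we show that ALGPTN[2] has no constant ratio and prove NP-hardness for compact input. In section 5, we construct the approximation scheme and prove the performance bounds. Table 1 collects the main symbols, and an asterisk marks an optimum.

**Table 1.** Symbols

| Notation | Meaning |
|---|---|
| $r_i,\ d_i$ | space requirement and retrieval rate of product $i$ |
| $r(S),\ d(S)$ | their sums over a set $S$ of products |
| $R,\ D$ | their sums over all $n$ products |
| $P=(C_1,\dots,C_K)$ | ordered partition into nonempty classes |
| $\mathrm{PAI}_i,\ \mathrm{CAI}_k$ | $d_i/r_i$ and $d(C_k)/r(C_k)$ |
| $t_j,\ F(x)$ | one-way travel time to location $j$, and $t_1+\dots+t_x$ |
| $Q(S)$ | the point $(r(S),d(S))$ |
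| $G_P,\ Z(P)$ | curve and cost of $P$ |
| $Z_K^*$ | minimum cost with $K$ classes |

## 2. K-Class-Based Storage Problem

The space requirements $r_i$ are positive integers. The retrieval rates $d_i$ are positive rationals, which we may scale to integers. The travel times are rationals with $0\le t_1\le\dots\le t_R$.

Given $P$, put $x_k=r(C_1\cup\dots\cup C_k)$ and $x_0=0$. Class $k$ occupies locations $x_{k-1}+1,\dots,x_k$. The expected single command travel time is

$$E(SC_K\mid P)=\frac{2}{D}Z(P),\qquad Z(P)=\sum_{k=1}^K d(C_k)\,\frac{F(x_k)-F(x_{k-1})}{x_k-x_{k-1}}.\tag{1}$$

**PTN[K]:** Given the products, the travel times and $2\le K\le n$, find an ordered partition $P^*$ into $K$ nonempty classes that minimizes (1).

Randomized storage is the case of one class, with cost $Z_1^*=DF(R)/R$.

We distinguish two forms of input.

- In the *listed* form, $t_1,\dots,t_R$ are written out, and $F$ is tabulated in $O(R)$ operations.
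- In the *compact* form, the $r_i$ are written in binary and $F$ can be evaluated in polynomial time. An example is a step function $t$ given by its breakpoints and values.

Running times count arithmetic operations, comparisons, roundings to an integer or a power of two, and evaluations of $F$. All numbers in our algorithms have polynomial length.

A *path* with $m$ edges is a sequence of $m+1$ points of the form $Q(S)$ that leads from $(0,0)$ to $(R,D)$ with strictly increasing abscissas. The underlying sets need not be nested. The *curve* $G$ of a path is its piecewise linear interpolation. Its cost $Z(G)$ is the sum over its edges of

$$c\big((x,y),(x',y')\big)=(y'-y)\,\frac{F(x')-F(x)}{x'-x}.$$

A partition $P$ defines the path through the points $Q(C_1\cup\dots\cup C_k)$. Its curve $G_P$ has cost $Z(P)$.

For every path, $Z(G)=\sum_{j=1}^R t_j\,(G(j)-G(j-1))$. Summation by parts gives

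$$Z(G)=t_1D+\sum_{j=1}^{R-1}(t_{j+1}-t_j)\,\big(D-G(j)\big).\tag{2}$$

Thus raising a curve never increases its cost. We also use repeatedly that a concave function lying on or above the vertices of a path lies on or above its whole curve.

**Property 1.** If the classes of $P$ are in CAI-nonincreasing order, then $G_P$ is concave, and $d(S)\le G_P(r(S))$ for every union $S$ of classes.

**Proof:** Give each location of zone $k$ the value $\mathrm{CAI}_k$. For integer $x$, $G_P(x)$ is the sum of the $x$ largest values, whereas $d(S)$ is the sum of some $r(S)$ of the values. ∎

Let $L$ be the curve of the $n$ singleton classes in PAI-nonincreasing order. By Property 1, every path satisfies $G\le L$.

## 3. Exact Solution of PTN[K]

### 3.1 Relaxation of nesting

The following procedure receives a path with at most $K$ edges, together with a set of products for each vertex.

**ALGNEST**

Step 1. Keep only the corners of the upper convex hull of the vertices. Let their sets be $S_0=\emptyset,S_1,\dots,S_m=\{1,\dots,n\}$. Let $\rho_k$ be the slope from $Q(S_{k-1})$ to $Q(S_k)$, so that $\rho_1>\dots>\rho_m$.

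Step 2. Put $S_0'=S_0$ and $S_m'=S_m$. For $0<k<m$, put
$$S_k'=\{i:\mathrm{PAI}_i\ge\rho_k\}\ \cup\ \{i\in S_k:\mathrm{PAI}_i\ge\rho_{k+1}\}.$$

Step 3. Take the nonempty sets $S_k'\setminus S_{k-1}'$ as classes. Split classes arbitrarily until there are $K$, and output them in CAI-nonincreasing order.

**Proposition 2.** From any path $G$ with at most $K$ edges, ALGNEST constructs in $O(Kn)$ operations a partition $P$ into $K$ classes with $G_P\ge G$. In particular, $Z(P)\le Z(G)$.

**Proof:** Step 1 can only raise the curve, so assume that $G$ is the hull. For $0<k<m$,
$$S_k'\subseteq\{i:\mathrm{PAI}_i\ge\rho_{k+1}\}\subseteq S_{k+1}'.$$
Hence Step 3 produces a partition in which every $S_k'$ is a union of classes. By Property 1, $G_P$ is concave and lies on or above every $Q(S_k')$.

Let $\ell(z)=\alpha+\lambda z$ be the line through any segment of $G_P$. Since $G_P$ is the minimum of these lines, it suffices to prove $G\le\ell$.

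Put $\rho_0=\infty$ and $\rho_{m+1}=-\infty$, and choose $k$ with $\rho_{k+1}\le\lambda\le\rho_k$. Then $G(z)-\lambda z$ is largest at $z=r(S_k)$. Every product that Step 2 adds to $S_k$ has $d_i-\lambda r_i\ge0$, and every product that it removes has $d_i-\lambda r_i<0$. Therefore, for all $z\in[0,R]$,
$$G(z)-\lambda z\ \le\ d(S_k)-\lambda r(S_k)\ \le\ d(S_k')-\lambda r(S_k')\ \le\ \alpha .$$
The operation count is immediate. ∎

### 3.2 Solution of the relaxed problem

A *list* is a sequence of points $Q_u=(x_u,y_u)$, $u=0,\dots,N$, each of the form $Q(S)$, with $0=x_0<\dots<x_N=R$. We identify points with their indices and write $c(b,u)$ and $\mathrm{sl}(b,u)$ for the cost and slope of an edge. In this subsection a path is *optimal* if it is cheapest among the paths in the list with at most $K$ edges.

The usual recursion finds an optimal path in $O(KN^2)$ operations. This already suffices for polynomial running time. We now reduce it to $O(KN\log^2N)$.

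Throughout this subsection we assume that the $t_j$ are strictly increasing. This loses nothing. Replace $t_j$ by $t_j+\eta j$, store each cost as the pair of its coefficients of $1$ and $\eta$, and compare pairs lexicographically. The result is optimal for all small $\eta>0$, and hence for $\eta=0$.

Call an edge $(b,u)$ *exposed* if all points $Q_a$ with $a<b$ and all points $Q_v$ with $v>u$ lie on or below the line $Q_bQ_u$.

**Property 3.** Every edge of every optimal path is exposed.

**Proof:** Suppose that $Q_v$, with $v>u$, lies strictly above the line through an edge $(b,u)$. Then $0<u<N$, and $Q_u$ lies strictly below the segment $Q_bQ_v$. Remove $Q_u$ from the vertex set, add $Q_v$, and take the upper hull. The new path has no more edges. Its curve is nowhere lower, and it is strictly higher at $x_u$. By (2) it is strictly cheaper, a contradiction. The case $a<b$ is symmetric. ∎

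**Property 4.** If $a\le b<u\le v$, and $Q_a$ and $Q_v$ lie on or below the line $Q_bQ_u$, then
$$c(a,u)+c(b,v)\le c(a,v)+c(b,u).\tag{3}$$

**Proof:** Subtracting an affine function of slope $\lambda$ from all ordinates lowers each side of (3) by $\lambda\,(F(x_u)+F(x_v)-F(x_a)-F(x_b))$. So we may assume $y_b=y_u=0$ and $y_a,y_v\le0$.

Let $T_{au}$ be the mean of $t_j$ over $x_a<j\le x_u$, and define $T_{av}$ and $T_{bv}$ likewise. Since $t$ is monotone, $T_{au}\le T_{av}\le T_{bv}$. The left side of (3) minus the right side equals
$$-y_a(T_{au}-T_{av})+y_v(T_{bv}-T_{av})\le0.\qquad ∎$$

Fix arbitrary labels $f(0),\dots,f(N-1)$. For $a<b<u$, say that $b$ *beats* $a$ at $u$ if $f(b)+c(b,u)<f(a)+c(a,u)$.

**Property 5.** After $O(N\log N)$ operations of preprocessing, independent of the labels, we can compute for any $a<b<N$, in $O(\log^2N)$ operations, an index $\theta(a,b)\in\{b+1,\dots,N+1\}$ such that

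(i) $b$ beats $a$ at every $u\ge\theta(a,b)$;

(ii) if $(b,u)$ is exposed and $b$ beats $a$ at $u$, then $u\ge\theta(a,b)$.

**Proof:** Call $u>b$ a *record* if $\mathrm{sl}(b,u)\ge \mathrm{sl}(b,v)$ for all $v>u$. Call a record $u$ *good* if $Q_a$ lies on or below the line $Q_bQ_u$ and $b$ beats $a$ at $u$. Let $\theta(a,b)$ be the least good record, or $N+1$ if there is none. Then (ii) holds by definition.

If $u$ is good and $v\ge u$, Property 4 gives
$$c(b,v)-c(a,v)\le c(b,u)-c(a,u).$$
So $b$ beats $a$ at $v$, which proves (i). Moreover $\mathrm{sl}(b,v)\le\mathrm{sl}(b,u)$, so $Q_a$ also lies on or below the line $Q_bQ_v$. Hence every record after a good record is good.

For $u>b$, let $\nu(u)$ be the least record that is at least $u$. The statement "$\nu(u)$ is good" is monotone in $u$. Binary search therefore finds $\theta(a,b)$ with $O(\log N)$ evaluations of $\nu$.

It remains to evaluate $\nu(u)$, which is the least maximizer of $\mathrm{sl}(b,v)$ over $v\ge u$. It is a corner of the upper hull of $Q_u,\dots,Q_N$. These corners are $u,\pi(u),\pi^2(u),\dots,N$, where $\pi(v)$ is the last index after $v$ that maximizes $\mathrm{sl}(v,\cdot)$. One right-to-left convex hull scan computes all $\pi(v)$, and we tabulate the iterates $\pi^{2^h}$ in $O(N\log N)$ operations.

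Along this concave chain, the condition "$v=N$ or $\mathrm{sl}(v,\pi(v))\le\mathrm{sl}(b,v)$" fails before $\nu(u)$ and holds from $\nu(u)$ on. So the table locates $\nu(u)$ in $O(\log N)$ operations. ∎

In the next procedure, each index $u\ge1$ has an *owner* $o(u)<u$. The indices with a common owner form an interval, and these intervals are kept on a stack with the rightmost on top.

**ALGPATH**

Step 1. Put $f_k(0)=0$ for all $k$, and $f_1(u)=c(0,u)$ for $u\ge1$.

Step 2. For $k=2,\dots,K-1$, do the following, computing $\theta$ with the labels $f_{k-1}$.

- (a) Let $0$ own the interval $[1,N]$.
- (b) For $b=1,\dots,N-1$, insert $b$ as follows. Let the top interval start at $s$ and have owner $a$. If $\theta(a,b)\le s$, release the whole interval and repeat. Otherwise release its indices that are at least $\theta(a,b)$, and stop. Push the released indices, if any, as one interval owned by $b$.
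- (c) Put $f_k(u)=f_{k-1}(o(u))+c(o(u),u)$ for $u\ge1$.

Step 3. Choose $b<N$ minimizing $f_{K-1}(b)+c(b,N)$, and trace the path back.

**Proposition 6.** ALGPATH finds an optimal path in $O(KN\log^2N)$ operations, and in $O(N)$ operations if $K=2$.

**Proof:** Since $\theta(a,b)>b\ge1$, the interval of owner $0$ is never removed, and $o(u)<u$ always holds. Each interval is pushed once and removed at most once, so each value of $k$ needs $O(N)$ thresholds. Step 2 is empty if $K=2$. This gives the operation counts.

Let $f_k^*(u)$ be the least cost of reaching $u$ from $0$ with at most $k$ edges. Every label is the cost of such a route, so $f_k\ge f_k^*$. Call $(k,u)$ *critical* if some optimal path passes through $u$ with at most $k$ edges before it and at most $K-k$ edges after it. We show by induction on $k\le K-1$ that $f_k(u)=f_k^*(u)$ for all critical pairs. This is clear if $k=1$ or $u=0$.

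Otherwise, let $b<u$ be the least index with $f_{k-1}^*(b)+c(b,u)=f_k^*(u)$. Replacing the first part of the optimal path gives an optimal path that uses $(b,u)$ and shows that $(k-1,b)$ is critical. So $f_{k-1}(b)=f_{k-1}^*(b)$, and $(b,u)$ is exposed by Property 3.

By the minimality of $b$ and the inequality $f_{k-1}\ge f_{k-1}^*$, the index $b$ beats every $a<b$ at $u$. Property 5(ii) gives $\theta(a,b)\le u$ for all $a<b$. Hence $b$ receives $u$ when it is inserted.

No $b'$ with $b<b'<u$ beats $b$ at $u$, since that would give a cost below $f_k^*(u)$. By Property 5(i) and the inequality $\theta(b,b')>b'$, we have $\theta(b,b')>u$ for every $b'>b$. Hence $b$ never loses $u$, and $f_k(u)=f_k^*(u)$.

Finally, if $(b,N)$ is the last edge of an optimal path, then $(K-1,b)$ is critical. So Step 3 returns an optimal path. ∎

### 3.3 The exact algorithm

Let $g(x)=\max\{d(S):r(S)=x\}$. The *full list* consists of the points $(x,g(x))$ for all $x$ for which such a set $S$ exists.

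**Proposition 7.** PTN[K] can be solved exactly in $O(nR+KR\log^2R)$ operations, and PTN[2] in $O(nR)$ operations. For listed input this is polynomial time, even when $K$ is part of the input.

**Proof:** Put $g_0(0)=0$, and give all other initial values, and all values at negative arguments, the value $-\infty$. The recursion
$$g_i(x)=\max\{g_{i-1}(x),\ g_{i-1}(x-r_i)+d_i\}$$
computes $g=g_n$ in $O(nR)$ operations. Backtracking recovers the set of any one point in $O(n)$ operations.

Raise each vertex $(x,y)$ of the path of $P^*$ to $(x,g(x))$. By (2), this gives a path in the full list with $K$ edges and cost at most $Z_K^*$. So the path found by ALGPATH costs at most $Z_K^*$. By Proposition 2, ALGNEST turns it into a partition that costs no more, and this partition is optimal. ∎

The same tools show that additional classes have diminishing returns. We use this in section 5.3.

**Proposition 8.** For any list, let $z_k$ be the least cost of a path with at most $k$ edges. Then $2z_k\le z_{k-1}+z_{k+1}$ for $k\ge2$. In particular,
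$$Z_K^*-Z_{K+1}^*\le Z_{K-1}^*-Z_K^*\qquad(2\le K<n).$$

**Proof:** By continuity, we may assume that $t$ is strictly increasing. If $z_{k+1}=z_k$, the claim is clear. Otherwise let $v_0,\dots,v_{k+1}$ attain $z_{k+1}$, and let $u_0,\dots,u_p$, with $p\le k-1$, attain $z_{k-1}$.

Take the least $h\ge0$ with $v_{h+2}\le u_{h+1}$. It exists because $h=p-1$ qualifies. Then
$$u_h<v_{h+1}<v_{h+2}\le u_{h+1},$$
and the edge $(v_{h+1},v_{h+2})$ is exposed by Property 3. By Property 4, the two paths
$$u_0,\dots,u_h,v_{h+2},\dots,v_{k+1}\qquad\text{and}\qquad v_0,\dots,v_{h+1},u_{h+1},\dots,u_p$$
together cost at most $z_{k-1}+z_{k+1}$. They have $k$ and $p+1\le k$ edges, which proves the inequality. For the full list, the proof of Proposition 7 shows that $z_k=Z_k^*$ for $k\le n$. ∎

## 4. Counterexample and NP-Hardness

### 4.1 Counterexample

ALGPTN[2] finds the best PAI-based partition and then tries candidates that differ from it by one exchanged pair. No method of this kind has a constant performance ratio.

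**Proposition 9.** Let $h\ge0$ and $M\ge2$ be integers. There is an instance of PTN[2] with $2h+4$ products in which every partition obtained from a PAI-based one by reassigning at most $h$ products costs at least $\frac{M}{4h+8}Z_2^*$. In particular, the ratio of ALGPTN[2] is unbounded already for eight products.

**Proof:** Put $m=h+1$ and $R=1+m+mM+M$. In PAI-nonincreasing order, the products $(r_i,d_i)$ are

- one product $(1,MR)$;
- $m$ *small* products $(1,2)$;
- $m$ *large* products $(M,M)$;
- one last product $(M,1)$.

Let $s=R-M-m$. Put $t_j=1$ for $j\le s$ and $t_j=D+1$ for $j>s$. By (2), $Z(P)=D(1+W)$, where $W=D-G_P(s)$ is the retrieval rate from the last $M+m$ locations.

Let $P^\circ$ be the partition whose second class consists of the small products and the last product. It has $W=2m+1$.

Consider any other partition. If the zone of the first product contains a location beyond $s$, then $W\ge MR/R=M$. Otherwise the first product is in $C_1$ and $r(C_2)\ge M+m$. Since the partition is not $P^\circ$, the class $C_2$ then contains a large product. Products with PAI at least 1 thus fill at least half of zone 2, so $\mathrm{CAI}_2\ge1/2$ and $W\ge M/2$. In both cases the cost is at least $\frac{M}{4m+4}Z(P^\circ)$.

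A PAI-based partition has all small products in $C_1$ or all large products in $C_2$. So it cannot be changed into $P^\circ$ by $h<m$ reassignments. For ALGPTN[2], take $h=2$. ∎

### 4.2 NP-hardness for compact input

**Proposition 10.** For every fixed $K\ge2$, PTN[K] with compact input is NP-hard, even if $t$ is a step function with values in $\{1,\dots,K\}$.

**Proof:** We reduce from SUBSET SUM, which is NP-complete (Karp, 1972). Given positive integers $w_1,\dots,w_m$ and an integer $b$ with $0<b<\sum_h w_h$, it asks whether some of the $w_h$ sum to $b$. Create

- $K-1$ *fast* products $(1,3),(1,4),\dots,(1,K+1)$;
- $m$ *middle* products $(w_h,2w_h)$;
- one *slow* product $(1,1)$.

The curve $L$ has corners at $1,\dots,K-1$ and at $R-1$, and it has slope 2 on $[K-1,R-1]$. The point $s=K-1+b$ is interior to this interval.

Put $J=\{1,\dots,K-2\}\cup\{s\}$ and $t_j=1+|\{z\in J:z<j\}|$. Since $G_P\le L$, equation (2) gives $Z(P)\ge Z(L)$, with equality exactly when $G_P=L$ on $J$. We show that equality is possible if and only if the answer to SUBSET SUM is yes.

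Suppose that some middle products have total size $b$. Make the $K-2$ fastest products singleton classes, in PAI order. Let class $K-1$ consist of the product $(1,3)$ and those middle products, and let class $K$ contain the rest. Then $G_P=L$ on $J$.

Conversely, suppose that $G_P=L$ on $J$. A curve lying below $L$ cannot be affine near a corner of $L$ that it touches. So $1,\dots,K-2$ are zone boundaries, and only one of the $K-1$ boundaries remains.

Assume that this boundary is not $s$. Then a segment of $G_P$ touches $L$ at $s$ in its interior, so it lies on the line that carries the slope-2 part of $L$. That line is strictly above $L$ outside $[K-1,R-1]$. Both ends of the segment therefore lie in this interval and are two further boundaries, a contradiction.

Hence some set $S$ has $r(S)=s$ and $d(S)=L(s)$. This gives
$$d(S)-2r(S)=\sum_{i\text{ fast}}(d_i-2),$$
which forces $S$ to contain all fast products and to omit the slow one. The middle products of $S$ have total size $b$. ∎

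Propositions 7 and 10 settle the conjecture of Yang (2003) under both readings. It is true for compact input. For listed input it is false unless P = NP.

## 5. An Approximation Algorithm and Performance Bounds

### 5.1 A Basic Property

The full list may be exponentially long for compact input, so we replace it by a short one. In view of (2), the quantity to approximate is the retrieval rate *behind* a zone boundary.

**Property 11.** For $0<\varepsilon\le1$, there is a list of $O(n/\varepsilon)$ points such that, for every set $S$, some listed point $Q(S')$ satisfies
$$r(S')\le r(S),\qquad D-d(S')\le(1+\varepsilon)\,(D-d(S)).\tag{4}$$
The list can be built in $O\big(n\varepsilon^{-2}\log(2/\varepsilon)+n\varepsilon^{-1}\log(n/\varepsilon)\big)$ operations. The set of any listed point can then be recovered in $O(n)$ operations.

**Proof:** We work with complements. For each nonempty set $U$ we provide a set $U'$ with $r(U')\ge r(U)$ and $d(U')\le(1+\varepsilon)d(U)$. Put $q=\lceil8/\varepsilon\rceil$.

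*Scales.* The scale of $U$ is the power of two $B$ with $B/2<d(U)\le B$. Let $\sigma_h$ be the sum of the $h$ smallest rates, and take the least $h$ with $d(U)\le\sigma_h$. Then $d(U)>\sigma_{h-1}$, so $U$ contains a product of rate at least $\sigma_h-\sigma_{h-1}$. Hence $\sigma_h/2<d(U)\le\sigma_h$. Each $h$ thus leaves at most two possible scales. We process all of these scales, at most $2n$ in total.

At scale $B$, call product $i$ *light* if $d_i\le B/q$, and *heavy* if $B/q<d_i\le B$.

*Heavy products.* Put $\bar d_i=\lfloor q^2d_i/B\rfloor$, which is at least $q$. For $\alpha=0,\dots,q$, let $H_\alpha$ maximize $r(H)$ over the sets $H$ of heavy products with $\bar d(H)\le\alpha q$. One knapsack table with capacities $0,\dots,q^2$ yields all these sets. Since $|H_\alpha|\le q$,
$$d(H_\alpha)\le\frac{B}{q^2}\big(\bar d(H_\alpha)+|H_\alpha|\big)\le(\alpha+1)\frac Bq .$$

*Light products.* Arrange the light products in PAI-nondecreasing order. For $\beta=0,\dots,q$, let $X_\beta$ be the shortest initial segment of total rate at least $\beta B/q$. If there is none, let $X_\beta$ contain all light products. Then $d(X_\beta)\le(\beta+1)B/q$.

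Moreover, $r(X_\beta)\ge r(X)$ for every set $X$ of light products with $d(X)\le\beta B/q$. This is clear if $X\subseteq X_\beta$. Otherwise $d(X_\beta\setminus X)\ge d(X\setminus X_\beta)$, and no PAI in the first of these two sets exceeds any PAI in the second. So the first set needs at least as much space.

*Combination.* For each $\gamma=0,\dots,2q$, keep a union $H_\alpha\cup X_\beta$ with $\alpha+\beta=\gamma$ whose space requirement is largest.

Suppose that $U$ has scale $B$, heavy part $H$ and light part $X$. Put $\alpha=\lceil q\,d(H)/B\rceil$ and $\beta=\lceil q\,d(X)/B\rceil$. Both are at most $q$, and we have $r(H_\alpha)\ge r(H)$ and $r(X_\beta)\ge r(X)$. So the set $U'$ kept for $\gamma=\alpha+\beta$ satisfies $r(U')\ge r(U)$ and
$$d(U')\le(\gamma+2)\frac Bq\le d(U)+\frac{4B}{q}\le(1+\varepsilon)\,d(U).$$

The list consists of $(0,0)$, $(R,D)$ and the points of the complements of the kept sets. We sort it by abscissa and retain the highest point at each abscissa. It has $O(nq)$ points and satisfies (4).

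*Operation count.* Each product is heavy at $O(\log q)$ scales. So the knapsack tables and the combinations take $O(nq^2\log q)$ operations in all.

For the light products, use a balanced binary tree whose leaves are the products in PAI order. Each node stores the sums of $r_i$ and $d_i$ over the currently light products below it. If the scales are processed in increasing order, each product is inserted once. Each insertion, and each computation of $Q(X_\beta)$, takes $O(\log n)$ operations. Together with all sorting, this is $O(nq\log(nq))$.

A kept set is stored as $(B,\alpha,\beta)$. It is recovered by one backtrack in the stored table and one scan of the products. ∎

### 5.2 An Approximation Algorithm and an Example

The algorithm has three phases.

**ALGAPP[K]**

(List Phase)
Step 1. Build the list of Property 11.

(Path Phase)
Step 2. Apply ALGPATH to this list, and recover a set for each vertex of the resulting path.

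(Nesting Phase)
Step 3. Apply ALGNEST, and output its partition $P^\varepsilon$.

**Proposition 12.** ALGAPP[K] takes
$$O\big(n\varepsilon^{-2}\log(2/\varepsilon)+Kn\varepsilon^{-1}\log^2(n/\varepsilon)\big)$$
operations, including evaluations of $F$. For $K=2$, the factor $\log^2(n/\varepsilon)$ can be replaced by $\log(n/\varepsilon)$.

**Proof:** Combine Property 11 with Proposition 6 for $N=O(n/\varepsilon)$. Recovering the sets and running ALGNEST take $O(Kn)$ further operations. ∎

**Example:** Take the instance of Yang (2003), with products $(10,9),(4,0.7),(6,1),(10,1)$. The travel times are $t_j=1$ for $j\le16$ and $t_j=2$ for $17\le j\le30$. By (2), $Z(G)=23.4-G(16)$.

For $K=2$, the best path in the full list passes through $Q(\{1,3\})=(16,10)$. It has cost $13.4$ and expected travel time $2.2906$.

To illustrate the nesting phase, let $K=3$ and take the path through $Q(\{1,2\})=(14,9.7)$ and $Q(\{1,3\})=(16,10)$. It also costs $13.4$, but its sets are not nested. Its slopes are about $0.693,\ 0.150,\ 0.121$, and the PAI values are about $0.900,\ 0.175,\ 0.167,\ 0.100$. ALGNEST gives $S_1'=\{1,2\}$ and $S_2'=\{1,2,3\}$. The resulting partition $(\{1,2\},\{3\},\{4\})$ costs about $13.367$, with expected travel time $2.2849$.

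### 5.3 Performance Ratio Bounds

**Proposition 13.** For every instance of PTN[K] and every $0<\varepsilon\le1$,
$$E(SC_K\mid P^\varepsilon)\le(1+\varepsilon)\,E(SC_K\mid P^*).$$
Thus ALGAPP[K] is a fully polynomial approximation scheme, even when $K$ is part of the input.

**Proof:** For each of the $K-1$ inner vertices $(x,y)$ of $G_{P^*}$, choose a listed point $(x',y')$ as in (4). Let $G$ be the upper hull of these points together with $(0,0)$ and $(R,D)$. It is a path in the list with at most $K$ edges.

The curve $G$ is concave and attains its maximum $D$ at $R$, so it is nondecreasing. At each inner vertex of $G_{P^*}$, therefore,
$$D-G(x)\le D-G(x')\le D-y'\le(1+\varepsilon)(D-y).$$
The inequality $D-G\le(1+\varepsilon)(D-G_{P^*})$ also holds at $0$ and $R$. Between consecutive vertices of $G_{P^*}$, its left side is convex and its right side is affine. So it holds on all of $[0,R]$.

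By (2) and $t_1\ge0$, we obtain $Z(G)\le(1+\varepsilon)Z_K^*$. Propositions 6 and 2 give $Z(P^\varepsilon)\le Z(G)$. ∎

We close with a worst-case bound for the PAI ordering itself. Proposition 9 excludes a constant ratio of travel times, but there is a constant ratio of savings over randomized storage.

**Proposition 14.** For $2\le K\le n$, the best PAI-based partition $P$ into $K$ classes satisfies
$$Z_1^*-Z(P)\ \ge\ \tfrac12\,(Z_1^*-Z_K^*).$$
For $K=2$, the output of ALGPTN[2] therefore satisfies the same inequality. The constant $1/2$ is best possible for PAI-based partitions into two classes.

**Proof:** Fix a PAI-nonincreasing order. Consider the list of the $n+1$ points of its initial segments, all of which lie on $L$. Define $z_k$ for this list as in Proposition 8, so that $z_1=Z_1^*$. Since $L$ is concave, adding a listed point to a path never lowers its curve. Hence $z_K$ is attained by a PAI-based partition into exactly $K$ classes.

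For each of the $K-1$ zone boundaries of $P^*$, select two consecutive listed points whose abscissas enclose it. The path through the selected points has at most $2K-1$ edges. It is concave and agrees with $L$ at every boundary of $P^*$, so it lies on or above $G_{P^*}$. Thus $z_{2K-1}\le Z_K^*$. By Proposition 8 the sequence $z_k$ is convex, and so
$$z_K\le\tfrac12(z_1+z_{2K-1})\le\tfrac12(Z_1^*+Z_K^*).$$

For tightness, let $M\ge2$ be an integer and $\Lambda=(M+1)^2+1$. Take four products with $d_i=\Lambda r_i+e_i$, where the pairs $(r_i,e_i)$ are
$$(1,\,M),\qquad(M^2,\,M^2+1),\qquad(M,\,M),\qquad\big(1,\,-(M+1)^2\big).$$
Their rates are positive, their PAI values are strictly decreasing, and $D=\Lambda R$.

Let $s=M+1$, and put $t_j=1$ for $j\le s$ and $t_j=2$ otherwise. By (2), a partition $P$ saves $G_P(s)-\Lambda s$. The choice $C_1=\{1,3\}$ saves $2M$. The three PAI-based partitions save
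$$\frac{M(R-s)}{R-1},\qquad\frac{(M^2+M+1)(M+1)}{M^2+1},\qquad\frac{(M+1)^3}{M^2+M+1}.$$
Each of these is $M+O(1)$, so the ratio of savings tends to $1/2$ as $M\to\infty$. ∎

## 6. Conclusion

Under the constant-space assumption, PTN[K] reduces to a shortest path problem on the solutions of a single knapsack table, because nesting can be restored at no cost. This gives an exact algorithm with $O(nR+KR\log^2R)$ operations and a fully polynomial approximation scheme, both for any number of classes. It also answers the two questions of Yang (2003). PTN[2] is NP-hard for compact input and polynomially solvable for listed input. ALGPTN[2] has no constant performance ratio but secures half of the optimal saving, while any fixed ratio $1+\varepsilon$ can be reached in $O(n\log n)$ operations.

Our arguments use the additivity of space requirements and the single command objective. We leave open whether similar schemes exist when the products of a class share space, or when dual command cycles are used.

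## Reference

Aggarwal, A., Schieber, B. and Tokuyama, T. (1994), Finding a minimum-weight k-link path in graphs with the concave Monge property and applications, *Discrete & Computational Geometry*, 12, 263–280.

Bellman, R. (1957), *Dynamic Programming*, Princeton University Press.

Chakravarty, A. K., Orlin, J. B. and Rothblum, U. G. (1982), A partitioning problem with additive objective with an application to optimal inventory groupings for joint replenishment, *Operations Research*, 30(5), 1018–1022.

Chakravarty, A. K., Orlin, J. B. and Rothblum, U. G. (1985), Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment, *Operations Research*, 33(4), 820–834.

Hausman, W. H., Schwarz, L. B. and Graves, S. C. (1976), Optimal storage assignment in automatic warehousing systems, *Management Science*, 22(6), 629–638.

Hirschberg, D. S. and Larmore, L. L. (1987), The least weight subsequence problem, *SIAM Journal on Computing*, 16(4), 628–638.

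Ibarra, O. H. and Kim, C. E. (1975), Fast approximation algorithms for the knapsack and sum of subset problems, *Journal of the ACM*, 22(4), 463–468.

Karp, R. M. (1972), Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum Press, 85–103.

Muppani, V. R. and Adil, G. K. (2006), Formation of storage classes in the presence of space cost for warehouse planning, *International Journal of Services Operations and Informatics*, 1(3).

Rosenblatt, M. J. and Eynan, A. (1989), Deriving the optimal boundaries for class-based automatic storage/retrieval systems, *Management Science*, 35(12), 1519–1524.

van den Berg, J. P. (1996), Class-based storage allocation in a single-command warehouse with space requirement constraints, *International Journal of Industrial Engineering*, 3(1), 21–28.

Yang, M. (1992), Optimization of layout design in an AS/RS for maximizing its throughput rate, *Journal of the Korean Institute of Industrial Engineers*, 18(2), 109–121.

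Yang, M. (2003), Analysis and optimization of a 2-class-based dedicated storage system, *Journal of the Korean Institute of Industrial Engineers*, 29(3), 222–229.

Yang, M. (2006), A converging exact algorithm for determining an optimal 3-class-based dedicated linear storage system, *International Journal of Management Science*, 12(1).

Yang, M. and Kim, S. (2004), Optimization of a 3-class-based dedicated linear storage system, *Journal of the Korean Institute of Industrial Engineers*, 30(3), 190–196.

Yu, Y., de Koster, R. B. M. and Guo, X. (2015), Class-based storage with a finite number of items: using more classes is not always better, *Production and Operations Management*, 24(8), 1235–1247.
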